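\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hb}{\hat\beta}
\newcommand{\F}{\mathcal{F}}
\newcommand{\back}{\textit{Backward}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Sign consistency of backward elimination]{When backward elimination is sign consistent: the worst case and the exact Gaussian threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discarding the variables with the largest OLS p-values in one step is sign consistent on every full rank design, once the true coefficients are of order $\sqrt{\log p}$ standard errors. \cite{rohe} identified this procedure with a preconditioned Lasso and suggested that backward procedures succeed where forward procedures fail. Classical backward elimination refits after each deletion, and the guarantees known for it require order $\sqrt p$ standard errors. This paper shows that the gap is real. On pure noise, backward elimination can keep half of the variables, each with a test statistic of order $\sqrt p$ (Theorem 1). On a design with bounded condition number that satisfies the Irrepresentable Condition, it can delete a true variable that is of order $\sqrt p$ standard errors from zero (Theorem 2). Both orders are sharp. For Gaussian designs with $p/n$ bounded below one, Theorem 3 gives a condition on the covariance that restores the order $\sqrt{\log p}$. For independent predictors, Theorem 4 finds the exact threshold. There, backward elimination is minimax optimal, including the constant, whenever $p\le 3n/4$, and $3/4$ cannot be increased.
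\end{abstract}

\section{Introduction}

Backward elimination fits the full regression, deletes the least significant variable, refits, and repeats. It has long been the stepwise method that applied statisticians prefer \citep{mantel,sauerbrei}. \cite{rohe} showed that the Puffer preconditioned Lasso of \cite{jia}, suitably scaled, is a one step version of it. The one step version needs no Irrepresentable Condition \citep{zhao}, which suggested that backward procedures are sign consistent on designs where forward procedures are not. That paper also pointed out that the classical procedure has many steps, and that its preconditioners do not reproduce them.

Procedures that rank the variables once are well understood (e.g.\ \cite{zheng}). Much less is known about the procedure that refits. Its consistency for fixed $p$ is classical \citep{an}. \cite{couvreur} proved that it finds the true model when the noise is small enough, and \cite{ament} gave the explicit condition $\sigma_{\min}(\X)\min_{j:\beta_j\neq0}|\beta_j|>2\|\epsilon\|_2$. With Gaussian noise, this asks for coefficients of order $\sqrt p$ standard errors. The one step procedure only needs order $\sqrt{\log p}$. The difficulty is that the deletions choose among $2^p$ models, using the same noise that enters the later tests.

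This paper determines what the refitting costs and what it gains. In the worst case, the order $\sqrt p$ cannot be improved, even with Gaussian noise and a well conditioned design. On independent Gaussian designs, refitting improves on the one step procedure and is often exactly optimal. To our knowledge, these are the first sharp results on the signal strength that backward elimination needs when $p$ grows.

\subsection{Preliminaries}
Throughout,
\begin{equation}\label{model}
Y=\X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $\X\in\R^{n\times p}$ has full column rank and columns $x_1,\dots,x_p$. Let $T=\{j:\beta_j\ne0\}$ and $k=|T|$. Variables in $T$ are \textit{true} and the others are \textit{null}. Limits are taken as $p\to\infty$, and ``with high probability'' means with probability tending to one. An estimator is \textit{sign consistent} if its sign vector equals that of $\beta$ with high probability.

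For $S\subset\{1,\dots,p\}$, let $\hb(S)\in\R^p$ be the OLS estimator on the columns in $S$, padded with zeros. Define
\[H(S)=(\X_S'\X_S)^{-1}\quad\mbox{and}\quad Z_j(S)=\frac{\hb_j(S)}{\sigma\sqrt{H_{jj}(S)}}\ \mbox{ for } j\in S.\]
For the full model, write $\hb^{ols}$ and $H$.

\begin{definition}
The \textbf{backward path} starts from the full model and repeatedly replaces $S$ by $S\setminus\{j\}$, where $j$ minimizes $|Z_j(S)|$. The function $\back_\lambda(\X,Y)$ returns $\hb(S)$ for the first $S$ on the path in which every $|Z_j(S)|$ exceeds $\lambda$.
\end{definition}

Ties have probability zero. The path does not change if $\sigma$ is estimated in each model, or if each deletion minimizes the residual sum of squares, AIC, or BIC. If the path misses $T$, then no stopping rule can select $T$.

Deleting variable $i$ changes $\hb_j(S)$ by $-H_{ji}(S)\hb_i(S)/H_{ii}(S)$. In absolute value, this is at most $\sigma|Z_i(S)|\sqrt{H_{jj}(S)}$, which gives the following classical fact.

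\begin{lemma}\label{leamer} \citep{leamer}
If $|Z_i(S)|<|Z_j(S)|$, then $\hb_j(S\setminus\{i\})$ and $\hb_j(S)$ have the same sign.
\end{lemma}

Measure the signal in standard errors of the full model,
\[\mu=\min_{j\in T}\frac{|\beta_j|}{\sigma\sqrt{H_{jj}}}.\]
Two bounds hold on every design. First, if $\mu\ge3\sqrt{\log p}$, then thresholding the full model statistics at $1.5\sqrt{\log p}$ is sign consistent, by a union bound. Second,
\begin{equation}\label{crude}
\mu\ge3\sqrt p\quad\Longrightarrow\quad \back_{1.5\sqrt p}\ \mbox{ is sign consistent.}
\end{equation}
To see this, let $P$ project onto the column space of $\X$. For all $S\supset T$, the statistic $Z_j(S)$ is within $\|P\epsilon\|_2/\sigma$ of $\beta_j/(\sigma\sqrt{H_{jj}(S)})$. Moreover, $H_{jj}(S)\le H_{jj}$, and $\|P\epsilon\|_2<1.5\sigma\sqrt p$ with high probability.

\section{Refitting on pure noise}

The argument for Equation \eqref{crude} lets an adversary choose the model. Backward elimination only discards what looks least significant, so one might expect it to do far better. The first theorem shows that it need not.

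\begin{theorem}\label{noise}
For every even $p$ and $n\ge p$, there is a full rank design with the following property. If $\beta=0$, then with high probability each of the first $p/2$ deletions has $|Z|\le2\sqrt{\log p}$, and the model $S$ that remains satisfies
\[|Z_j(S)|=(1+o(1))\sqrt{\frac{p}{2\pi}}\quad\mbox{uniformly over } j\in S.\]
In particular, $\back_\lambda$ keeps at least $p/2$ null variables for every $\lambda\le\sqrt p/3$.
\end{theorem}

On the same data, the one step procedure with threshold $2\sqrt{\log p}$ returns the empty model. The Appendix proves this theorem and the ones that follow.

The design consists of pairs of nearly identical columns whose grand total is nearly zero. Correlated pairs are the usual argument for refitting, since each member hides the significance of the other. Here, each deletion picks one member of a pair, and it always picks the member that pushes a shared noise term further from zero. The $p/2$ choices add up instead of cancelling.

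\cite{berk} showed that the largest null statistic over all submodels is $O(\sqrt p)$, and that this order is attained for some designs; see also \cite{bachoc}. Their lower bound also aligns many small noise terms, by searching the submodels for significance. Theorem \ref{noise} shows that a standard algorithm performs such an alignment by itself.

\section{Losing a strong variable on a well conditioned design}

The design in Theorem \ref{noise} is nearly singular. The main theorem shows that the order $\sqrt p$ persists under the usual regularity conditions of sparse regression.

\begin{theorem}\label{main}
There are absolute constants $\kappa,c,C>0$ such that, for all large $p$ and all $n\ge p$, there are a design $\X$ with unit length columns and a vector $\beta$ with $k=2$ that satisfy the following.
\begin{enumerate}
\item The eigenvalues of $\X'\X$ lie in $[1/\kappa,\kappa]$, and $|x_i'x_j|\le C/\sqrt p$ whenever $i$ is null and $j$ is true.
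\item $\mu\ge c\sqrt p$.
\item With high probability, the backward path deletes a true variable while null variables remain. That deletion and all earlier ones have $|Z|\le C$.
\end{enumerate}
\end{theorem}

So, no stopping rule is sign consistent, and Equation \eqref{crude} is sharp up to its constant. The lost variable has a p-value in the full model that is exponentially small in $p$. For every $\lambda\ge C$, the estimator $\hb=\back_\lambda(\X,Y)$ omits it, and thus $\|\X(\hb-\beta)\|_2^2\ge\sigma^2\mu^2\ge c^2\sigma^2p$.

For other methods, this problem is easy. The one step procedure is sign consistent. By part (1), the quantity that the Irrepresentable Condition requires to be less than one is $O(p^{-1/2})$, so the ordinary Lasso is also sign consistent \citep[Theorem 1]{wainwright}. Forward selection takes the two true variables in its first two steps, because at each of them a true variable has a statistic of order $\mu$ and the null statistics are $O(\mu/\sqrt p+\sqrt{\log p})$.

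\subsection{Amplifying the noise}
The design has many copies of the design in Theorem \ref{noise}, each of a fixed size. This keeps the condition number bounded. The first deletions bring most copies to a state where all statistics are near $+M$ or all are near $-M$, for a large constant $M$. The copies are tied to each other and to the true variables by one weak common factor. Deleting from a positive copy moves the estimate of that factor, which makes the other positive copies less significant and the negative copies more significant. So, deletions of one sign encourage further deletions of that sign.

The proof shows that the two signs cannot stay in balance. The resulting imbalance moves the true coefficients by order $\sqrt p$ standard errors. One of them would have to change sign, and by Lemma \ref{leamer} it is deleted first.

\section{Randomizing the design}

In this section, the rows of $\X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. The matrix $\Sigma$ is positive definite with unit diagonal, and $p/n\le\gamma$ for a fixed $\gamma<1$. Define
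\[\Lambda=\max_S\|(\Sigma_{SS})^{-1}\|_\infty,\]
where $\|\cdot\|_\infty$ is the largest absolute row sum.

\begin{theorem}\label{general}
There are constants $C_1,C_2$, depending only on $\gamma$, such that $\back_\lambda$ with $\lambda=C_1\Lambda\sqrt{\log p}$ is sign consistent whenever
\[|\beta_j|\ge C_2\,\Lambda\sqrt{\log p}\;\sigma\sqrt{(\Sigma^{-1})_{jj}/n}\quad\mbox{for all } j\in T.\]
\end{theorem}

There is no sparsity assumption. For equal correlations $\rho\ge0$, $\Lambda\le2/(1-\rho)$. For $\Sigma_{ij}=\rho^{|i-j|}$, $\Lambda\le(1+|\rho|)/(1-|\rho|)$. It is also bounded for well conditioned block diagonal matrices with blocks of bounded size, and these can violate the Irrepresentable Condition \citep{zhao}. On all of these designs, backward elimination needs only order $\sqrt{\log p}$ standard errors. Only the population covariance is restricted. This matters when $p$ is proportional to $n$, because the sample version of $\Lambda$ is then typically of order $\sqrt p$, even for $\Sigma=I$.

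The factor $\Lambda$ cannot be removed. Let $\Sigma$ be the matrix $\X'\X$ of Theorem \ref{main}, so that $\Lambda\le\kappa\sqrt p$, and divide its $\beta$ by $\sqrt n$. For fixed $p$ and $n\to\infty$, the statistics of all submodels converge jointly in distribution to those of the fixed design. So, if $n$ grows quickly enough, then backward elimination fails with a signal of order $\Lambda$ standard errors.

\subsection{Finding the exact threshold}
For $\Sigma=I$, define
\[b_{start}=\sigma\sqrt{\frac{2\log k}{n-p}},\qquad b_{end}=\sigma\,\frac{\sqrt{2\log k}+\sqrt{2\log p}}{\sqrt{n-k}},\qquad b_*=\max(b_{start},b_{end}).\]
Above $b_{start}$, the full model estimates the signs of the true coefficients correctly. Above $b_{end}$, true and null variables can be separated once most of the null variables are gone. The next theorem says that nothing in between imposes a further requirement.

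\begin{theorem}\label{sharp}
Let $\Sigma=I$ and $1\le k\le p/2$, and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item If $\min_{j\in T}|\beta_j|\ge(1+\alpha)b_*$, then $\back_\lambda$ with $\lambda=(1+\alpha/2)\sqrt{2\log p}$ is sign consistent.
\item If $|\beta_j|=b\le(1-\alpha)b_*$ for all $j\in T$, then with high probability the backward path misses $T$.
\item If $0<b\le(1-\alpha)b_{end}$, then every estimator $\hat T$ has $\inf_\beta P(\hat T=T)\to0$. The infimum is over vectors with $k$ nonzero entries, each at least $b$ in absolute value.
\end{enumerate}
\end{theorem}

Part (3) serves as a benchmark. It adapts the known boundary for exact recovery \citep{genovese,butucea} to this setting. Comparing it with parts (1) and (2), backward elimination attains $b_{end}$ exactly when $b_{start}\le(1+o(1))b_{end}$. Because $k\le p$, this holds whenever $n-k\le4(n-p)$, and in particular whenever $p\le3n/4$. If $k=\lfloor p^\vartheta\rfloor$ with $0<\vartheta<1$ and $p/n\to\gamma$, then it holds if and only if
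\[\gamma\le1-\frac{\vartheta}{(1+\sqrt\vartheta)^2}.\]
The right side decreases to $3/4$ as $\vartheta\to1$.

By Equation \eqref{tlaw} in the Appendix, the threshold of the one step procedure is $\sigma(\sqrt{2\log k}+\sqrt{2\log p})/\sqrt{n-p}$. It pays for all $p$ degrees of freedom. When $p\le3n/4$, refitting recovers all of those that were spent on null variables.

\section{Discussion}

The preconditioned Lasso of \cite{rohe} and classical backward elimination start from the same p-values, but neither dominates the other. The one step procedure needs order $\sqrt{\log p}$ standard errors on every design. Refitting gains a constant factor on independent Gaussian designs, often enough to reach the minimax threshold. In the worst case, it loses a factor of order $\sqrt{p/\log p}$. So, the advantage of backward over forward procedures holds in general only for the one step version. For the classical version, there are designs where it fails and the forward procedures succeed.

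Some questions remain open. The constant $\kappa$ in Theorem \ref{main} is large, and the proof does not decide whether a condition number close to one rules out the failure. The exact threshold in Theorem \ref{sharp} is only for independent predictors. Finally, all four theorems take $p\le n$. For $p>n$, the elimination would have to start from an estimator such as ridge regression.

\begin{thebibliography}{99}
\bibitem[Ament and Gomes(2021)]{ament} S. Ament and C. Gomes. On the optimality of backward regression: sparse recovery and subset selection. \textit{ICASSP}, 2021. arXiv:2106.03235.
\bibitem[An and Gu(1985)]{an} H. An and L. Gu. On the selection of regression variables. \textit{Acta Math. Appl. Sinica}, 2:27--36, 1985.
\bibitem[Bachoc et al.(2018)]{bachoc} F. Bachoc, G. Blanchard, and P. Neuvial. On the post selection inference constant under restricted isometry properties. \textit{Electron. J. Stat.}, 12, 2018.
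\bibitem[Berk et al.(2013)]{berk} R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. \textit{Ann. Statist.}, 41:802--837, 2013.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi, and P. Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Butucea et al.(2018)]{butucea} C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. Variable selection with Hamming loss. \textit{Ann. Statist.}, 46:1837--1875, 2018.
\bibitem[Couvreur and Bresler(2000)]{couvreur} C. Couvreur and Y. Bresler. On the optimality of the backward greedy algorithm for the subset selection problem. \textit{SIAM J. Matrix Anal. Appl.}, 21:797--808, 2000.
\bibitem[El Karoui et al.(2013)]{elkaroui} N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. \textit{PNAS}, 110:14557--14562, 2013.
\bibitem[Genovese et al.(2012)]{genovese} C. Genovese, J. Jin, L. Wasserman, and Z. Yao. A comparison of the lasso and marginal regression. \textit{J. Mach. Learn. Res.}, 13:2107--2143, 2012.
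\bibitem[Jia and Rohe(2015)]{jia} J. Jia and K. Rohe. Preconditioning the Lasso for sign consistency. \textit{Electron. J. Stat.}, 9:1150--1172, 2015.
\bibitem[Leamer(1975)]{leamer} E. Leamer. A result on the sign of restricted least-squares estimates. \textit{J. Econometrics}, 3:387--390, 1975.
\bibitem[Mantel(1970)]{mantel} N. Mantel. Why stepdown procedures in variable selection. \textit{Technometrics}, 12:621--625, 1970.
\bibitem[Rohe(2015)]{rohe} K. Rohe. Preconditioning for classical relationships: a note relating ridge regression and OLS p-values to preconditioned sparse penalized regression. \textit{Stat}, 4:157--166, 2015.
\bibitem[Sauerbrei et al.(2020)]{sauerbrei} W. Sauerbrei et al. State of the art in selection of variables and functional forms in multivariable analysis: outstanding issues. \textit{Diagn. Progn. Res.}, 4, 2020.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
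\bibitem[Wainwright(2009)]{wainwright} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.
\bibitem[Zhao and Yu(2006)]{zhao} P. Zhao and B. Yu. On model selection consistency of Lasso. \textit{J. Mach. Learn. Res.}, 7:2541--2563, 2006.
\bibitem[Zheng and Loh(1995)]{zheng} X. Zheng and W.-Y. Loh. Consistent variable selection in linear models. \textit{J. Amer. Statist. Assoc.}, 90:151--156, 1995.
\end{thebibliography}

\appendix
\section{}

Set $\sigma=1$, and write $\|\cdot\|$ for the Euclidean or operator norm. The proofs share two devices.

\textit{Residuals.} For a fixed design, $\xi=\hb^{ols}-\beta\sim N(0,H)$, and every positive definite $H$ comes from some design with any $n\ge p$. For fixed $S\supset T$, block inversion gives
\[\hb(S)-\beta=\xi-E(\xi\mid\xi_{S^c}),\]
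and $H(S)$ is the covariance of the coordinates in $S$. Call $W-E(W\mid\xi_{S^c})$ the \textit{residual} of $W$. For a null $j$, $Z_j(S)$ is the residual of $\xi_j$ divided by its standard deviation. These are linear identities for each fixed $S$, so they can be evaluated at a random $S$.

\textit{Protected paths.} For $K\supset T$, let $S^K_0\supset S^K_1\supset\dots\supset K$ be the path that starts from the full model and always deletes the variable \textit{outside} $K$ with the smallest $|Z|$. Write $S_r=S^T_r$, and call the move from $S_r$ to $S_{r+1}$ step $r$. The backward path follows $S_r$ until the first step at which a true variable has the smallest $|Z|$. It reaches $T$ if and only if there is no such step. By induction on the steps,
\begin{equation}\label{agree}
K\subset S_r\quad\Longrightarrow\quad S^K_r=S_r.
\end{equation}
Protecting $T$ is similar to the primal-dual witness of \cite{wainwright}. Protecting further variables gives an exact counterpart of the leave-one-predictor-out method of \cite{elkaroui}.

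\medskip
\textbf{The proofs for Theorems 1 and 2} use the following block of $2d$ variables. Let $g=(g_0,g_1,\dots,g_d,f_1,\dots,f_d)$ be standard normal, let $0<\delta\le1/2$, and define
\begin{equation}\label{block}
\xi_{i,s}(g)=g_0/\sqrt d+\delta f_i-s\,g_i,\qquad 1\le i\le d,\quad s=\pm1.
\end{equation}
The covariance $H_0$ of $\xi(g)$ has eigenvalues $2$, $2\delta^2$, and $2+2\delta^2$. The last belongs to the constant vector. Write $z_j(S)$ for the statistics of this block when it stands alone and all its variables are null. Each is a linear form in $g$ with a unit coefficient vector. Let $a_j(S)\in[-1,1]$ be its coefficient on $g_0$, and let $M=\sqrt{d/\pi}$.

\begin{lemma}\label{stall}
Fix $\alpha\in(0,1)$. Let $d$ be large enough, and then let $\delta$ be small enough. With probability at least $1-\alpha^2/2$,
\begin{enumerate}
\item the first $d$ deletions take one variable from each pair $\{(i,1),(i,-1)\}$, and each has $|z|\le2\sqrt{\log d}$;
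\item the $d$ statistics that remain have a common sign, and their absolute values lie in $[(1-\alpha)M,(1+\alpha)M]$.
\end{enumerate}
Moreover, there is one number $a\ge0.7$ such that $a_j(S)=a$ whenever $S$ has exactly one variable from each pair and $j\in S$.
\end{lemma}

Lemma \ref{stall} is proved after the two theorems.

\medskip
\textbf{Proof for Theorem 1}
\begin{proof}
Take $p=2d$ and $\X'\X=H_0^{-1}$. Apply Lemma \ref{stall} with $\alpha\to0$ slowly.
\end{proof}

\textbf{Proof for Theorem 2}
\begin{proof}
\textit{Constants.} Let $\alpha=1/100$. Fix $d$ and then $\delta$ so that Lemma \ref{stall} applies and
\[M\ge100,\quad 2\sqrt{\log d}\le M/2,\quad P(\|g\|>2\sqrt d)\le\alpha^2/4,\quad \delta\sqrt d\,(2\sqrt d+1)\le\alpha M.\]
The last inequality implies $\delta\sqrt d\le1$. Call $g$ \textit{good} if it satisfies (1) and (2) of the lemma, $\|g\|\le2\sqrt d$, and at each of the first $d$ deletions the smallest $|z_j|$ is more than $4\eta$ below the others. Fix $\eta\in(0,1]$ so small that $g$ is good with probability at least $1-\alpha^2$. Call a good $g$ \textit{positive} or \textit{negative} according to the sign in (2). The map $g\mapsto-g$ shows that the two are equally likely.

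\textit{The design.} Let $m=\lfloor(p-2)/(2d)\rfloor$. Take independent standard normal vectors $g^1,\dots,g^m$ and scalars $u,\zeta_+,\zeta_-$. Specify the vector $\xi=\hb^{ols}-\beta$ as follows.
\begin{itemize}
\item The two true variables have $\xi_\pm=u+\zeta_\pm$ and $\beta_\pm=\pm\eta\sqrt m/2$.
\item Block $\ell$ is given by Equation \eqref{block} at $g^\ell$, with $g^\ell_0$ replaced by $g^\ell_0+u/\sqrt m$.
\item The fewer than $2d$ leftover coordinates are independent standard normals.
\end{itemize}
Then $H=D+ww'$, where $D=\mathrm{diag}(I_2,H_0,\dots,H_0,I)$. The vector $w$ equals $1$ on the true variables, $(dm)^{-1/2}$ on the blocks, and zero elsewhere. Since $\|w\|^2=4$, the eigenvalues of $H$ lie in $[2\delta^2,8]$. Also,
\[\X'\X=D^{-1}-\frac{D^{-1}ww'D^{-1}}{1+w'D^{-1}w},\]
where $D^{-1}w$ equals $1$ on the true variables and lies in $[0,(dm)^{-1/2}]$ elsewhere. Rescaling the columns to unit length, and $\beta$ inversely, changes no statistic. This proves part (1). Part (2) holds because $\mu=\eta\sqrt{m/8}$.

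\textit{The effect of one deletion.} For $S\supset T$, let $h(S)$ be the residual of $u/\sqrt m$ and let $v=\mathrm{var}(u\mid\xi_{S^c})$. The null coordinates depend on $u$ only through the $m$ variables $g_0^\ell+u/\sqrt m$, so $1/2\le v\le1$. The true coefficients are estimated by
\begin{equation}\label{true}
\hb_\pm(S)=\beta_\pm+\zeta_\pm+\sqrt m\,h(S).
\end{equation}
Let $j\in S$ lie in block $\ell$. Let $z_j$ and $a_j$ be the quantities of the isolated block, computed from $g^\ell$ and the part of $S$ in that block. Then $z_j+a_ju/\sqrt m$ is a positive multiple of $\xi_j$, minus a linear combination of deleted coordinates. Further, $z_j$ is independent of $(u,\xi_{S^c})$. So, the residual of $\xi_j$ is a positive multiple of $z_j+a_jh(S)$, and the two terms are independent. Deleting $j$ subtracts from $h(S)$ its regression on this residual. Hence
\begin{equation}\label{update}
Z_j(S)=\frac{z_j+a_jh(S)}{\sqrt{1+a_j^2v/m}},\qquad h(S\setminus\{j\})-h(S)=-\frac{v\,a_j\,(z_j+a_jh(S))}{m+a_j^2v}.
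\end{equation}
Deleting a leftover variable does not change $h$.

In any order of deletion, the forms $z_j$ of one block, taken at their times of deletion, are orthonormal by Gram--Schmidt. So, $\sum z_j^2\le\|g^\ell\|^2$ and $\sum a_j^2\le1$. By Equation \eqref{update} and Cauchy--Schwarz, the deletions from block $\ell$ made while $|h|\le1$ move $h$ by a total distance of at most
\begin{equation}\label{anyblock}
(\|g^\ell\|+1)/m.
\end{equation}
Once both members of a pair $i$ are deleted, the later forms are orthogonal to $g_0+\delta\sqrt d f_i$. Their coefficients then satisfy $\sum a_j^2\le\delta^2d$. In a good block, and while $|h|\le1$, these later deletions move $h$ by a total distance of at most
\begin{equation}\label{lateblock}
\delta\sqrt d\,(2\sqrt d+1)/m\le\alpha M/m.
\end{equation}

By Cauchy--Schwarz, $E[(\|g\|+1)1\{g\mbox{ not good}\}]\le\alpha(\sqrt{2d+1}+1)<3\alpha M$. So, by the law of large numbers, the following hold with high probability:
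\begin{itemize}
\item at least $0.49m$ blocks are positive and at least $0.49m$ are negative;
\item the sum of \eqref{anyblock} over the blocks that are not good is at most $3\alpha M$;
\item $|u|$, $|\zeta_+|$, and $|\zeta_-|$ are less than $\eta\sqrt m/4$.
\end{itemize}
The rest of the proof is deterministic on this event, for large $m$.

\textit{The good blocks stall.} Follow the protected path and write $h_r=h(S_r)$. Let $r_*$ be the first $r$ with $|h_r|>\eta$, or infinity if there is none. For $r<r_*$, Equation \eqref{update} gives $|Z_j-z_j|\le\eta+(2\sqrt d+1)/(2m)\le2\eta$ in every good block. A deletion from a block takes the smallest statistic in that block. So, before $r_*$, the first $d$ deletions from a good block are those of the isolated block.

Call a good block \textit{stalled} when it has had exactly $d$ deletions, and call its next deletion a \textit{collapse}. Before $r_*$, all statistics of a stalled block have $|Z|\in[0.9M,1.1M]$. A good block with fewer than $d$ deletions has a statistic with $|Z|\le M/2+2<0.9M$. Let $r_0$ be the step of the first collapse. Let $r_1$ be the first step after which all positive blocks, or all negative blocks, have collapsed.

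\textit{The two signs cannot balance.} We claim that $r_*\le r_1+1$. Suppose not. Then every good block is stalled in $S_{r_0}$. For $r_0\le r\le r_1+1$, let $A_r$ be the smallest $|z_j|$ in the stalled positive blocks of $S_r$, and let $B_r$ be the same for the negative blocks. Use the value $(1+\alpha)M$ if there is no such block. Both sequences are nondecreasing and lie in $[(1-\alpha)M,(1+\alpha)M]$. Define
\[\Psi_r=(A_r+ah_r)-(B_r-ah_r)\quad\mbox{and}\quad\Delta_r=|h_{r+1}-h_r|.\]
All variables in stalled blocks have $a_j=a$, so their statistics in Equation \eqref{update} have the same denominator. If step $r\le r_1$ collapses a positive block, then $\Psi_r\le0$, because the smallest statistic is deleted, and $h_{r+1}<h_r$. If it collapses a negative block, then $\Psi_r\ge0$ and $h_{r+1}>h_r$. In both cases, the change in $h$ moves $\Psi$ away from zero. Therefore,
\begin{equation}\label{lyap}
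|\Psi_{r+1}|\ge|\Psi_r|\pm2a\Delta_r-(A_{r+1}-A_r)-(B_{r+1}-B_r),
\end{equation}
with the plus sign at a collapse and the minus sign at any other step.

There are at least $0.49m$ collapses among steps $r_0,\dots,r_1$. By Equation \eqref{update}, each has $\Delta_r\ge(0.5)(0.7)(0.9M)/(m+1)$, so together they contribute at least $0.15M$. Every other step in this range deletes a leftover variable, a variable from a collapsed block, or a variable from a block that is not good. By \eqref{anyblock} and \eqref{lateblock}, these contribute at most $4\alpha M$. Summing \eqref{lyap},
\[|\Psi_{r_1+1}|\ge1.4\,(0.15M-0.04M)-0.04M>0.11M.\]
However, $|\Psi_{r_1+1}|\le2\alpha M+2\eta\le0.04M$. This contradiction proves the claim.

\textit{A true variable is deleted.} By Equation \eqref{true}, both true coefficients have the correct sign in $S_0$, and one has the wrong sign in $S_{r_*}$. By Lemma \ref{leamer}, a true variable has the smallest $|Z|$ at some step $r<r_*$. The backward path deletes a true variable at the first such step. Every $r<r_*$ has $r\le r_1$, so some good block in $S_r$ has not collapsed, and the smallest $|Z|$ is at most $1.1M$. This proves part (3).
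\end{proof}

\textbf{Proof for Lemma \ref{stall}}
\begin{proof}
Suppose that the deleted variables are $(i,s_i)$ for $i\in R$, with $|R|=r\le d$. First set $\delta=0$. The deleted coordinates still have a nonsingular covariance, and the residual of $g_0$ is
\[\hat g_0=\frac{g_0+d^{-1/2}\sum_{i\in R}s_ig_i}{1+r/d},\qquad\mathrm{var}(\hat g_0)=\frac1{1+r/d}.\]
For $i\notin R$, the residual of $\xi_{i,s}$ is $\hat g_0/\sqrt d-sg_i$. These residuals have a common variance, which is at least one. For $i\in R$, the survivor is $\xi_{i,-s_i}=2g_0/\sqrt d-\xi_{i,s_i}$. Its residual is $2\hat g_0/\sqrt d$, so its statistic is
\[z_*=\frac{g_0+d^{-1/2}\sum_{i\in R}s_ig_i}{\sqrt{1+r/d}}.\]
All these residuals have positive variance. So, in each such model, the statistics for $\delta>0$ converge as linear forms to these statistics as $\delta\to0$.

Permuting the pairs and changing the signs of $g_1,\dots,g_d$ preserves the law of $g$ and fixes $g_0$. So, when $r=d$, $a_j(S)$ does not depend on $j$ or $S$. Its limit is $1/\sqrt2>0.7$.

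Now run the elimination with the limiting statistics. Let $G_1\le\dots\le G_d$ be the ordered values of $|g_1|,\dots,|g_d|$. Consider the event
\begin{equation}\label{order}
G_{r+1}<\frac1{\sqrt2}\Big(|g_0|+d^{-1/2}\sum_{l\le r}G_l\Big)\quad\mbox{for all }0\le r<d.
\end{equation}
Its probability tends to one as $d\to\infty$. Indeed, fix $t\in(0,1/4)$. With high probability, $G_{r+1}\le2t$ for all $r\le td$, and $|g_0|>3t$ with probability at least $1-3t$. For $r>td$, with high probability the right side is at least a positive constant times $\sqrt d$, while $G_d<2\sqrt{\log d}$. Now let $t\to0$.

On this event, suppose that $r<d$ and that $s_ig_i$ has the sign of $g_0$ for every $i\in R$. Then $\hat g_0$ has that sign, and $|z_*|$ is at least the right side of \eqref{order}. In an untouched pair $i$, the smaller statistic belongs to the member for which $sg_i$ has the sign of $g_0$. Its absolute value is at most $\max(|g_i|,|\hat g_0|/\sqrt d)$. Some untouched pair has $|g_i|\le G_{r+1}<|z_*|$, and $|\hat g_0|/\sqrt d<|z_*|$. So, the next deletion is from an untouched pair, and it preserves the supposition.

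By induction, the first $d$ deletions take one variable from each pair. With high probability, $|\hat g_0|/\sqrt d\le|g_0|/\sqrt d+d^{-1}\sum_i|g_i|<1$ throughout, so each deletion has $|z|<2\sqrt{\log d}$. At the end,
\[|z_*|=\frac{|g_0|+d^{-1/2}\sum_i|g_i|}{\sqrt2}=(1+o_P(1))M.\]
Almost surely, the minimizer is unique at each of these steps. So, for fixed $d$ and almost every such $g$, the same $d$ deletions occur for all small $\delta$. Dominated convergence completes the proof.
\end{proof}

\textbf{The proofs for Theorems 3 and 4} use four standard facts \citep{blm,vershynin}. Here $w$ is a standard normal vector, and $c,C$ are positive constants that depend only on $\gamma$.
\begin{itemize}
\item With high probability, $cn\Sigma\preceq\X'\X\preceq5n\Sigma$ and $\|\epsilon\|^2\le2n$. Call this event $\Omega$.
\item (Hanson--Wright) $P(|w'Qw-\mathrm{tr}\,Q|>t)\le2\exp(-c\min(t^2/\|Q\|_F^2,\,t/\|Q\|))$.
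\item (Concentration) If $\phi$ is $1$-Lipschitz, then $P(\phi(w)>E\phi(w)+t)\le e^{-t^2/2}$.
\item (Sudakov--Fernique) Of two centered Gaussian vectors, one whose increments all have smaller variance has the smaller expected maximum.
\end{itemize}
Let $P_J$ project onto the span of $\X_J$. For $S\supset T$, $\hb(S)-\beta$ is the OLS fit of $\epsilon$ on $\X_S$. So, for $J\subset K\subset S$ with $T\subset K$, the Frisch--Waugh theorem shows that the entries of $\hb(S)-\beta$ and $H(S)$ outside $J$ are functions of $(I-P_J)[\epsilon,\X_{J^c}]$. The whole path $S^K_r$ is therefore a function of that matrix.

\medskip
\textbf{Proof for Theorem 3}
\begin{proof}
Fix $j$ and $r$. Let $K=T\cup\{j\}$ and $e=\hb(S_r^K)-\beta$. Let $W=\X-x_j\Sigma_{j\cdot}$, where $\Sigma_{j\cdot}$ is row $j$ of $\Sigma$. The matrix $W$ is independent of $x_j$, its column $j$ is zero, and its rows have covariance at most $\Sigma$. The normal equation $x_j'(\epsilon-\X e)=0$ becomes
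\[\|x_j\|^2(\Sigma e)_j=x_j'(\epsilon-We).\]
Condition on $x_j$ and $(I-P_{\{j\}})[\epsilon,W]$. This fixes $e_i$ for all $i\ne j$, and $We$ does not involve $e_j$. Meanwhile, $x_j'[\epsilon,W]/\|x_j\|$ is still distributed as one row of $[\epsilon,W]$. So, $\|x_j\|(\Sigma e)_j$ is conditionally a centered normal whose variance is at most $1+e'\Sigma e$. By a union bound, with high probability
\[|(\Sigma e)_j|\le3\sqrt{\log p}\,\sqrt{1+e'\Sigma e}\,/\|x_j\|\]
for all $j$ and $r$. On $\Omega$, $e'\Sigma e\le\|\X e\|^2/(cn)\le2/c$ and $\|x_j\|^2\ge cn$.

Now take $S=S_r$ and $e=\hb(S)-\beta$, which is supported on $S$. By Equation \eqref{agree}, the bound applies to every $j\in S$. So, $\|\Sigma_{SS}e_S\|_\infty\le C\sqrt{(\log p)/n}$, and
\[\|e\|_\infty\le C\Lambda\sqrt{(\log p)/n}.\]
On $\Omega$, $1/(5n)\le H_{jj}(S)\le(\Sigma^{-1})_{jj}/(cn)$. For a suitable $C_1$, every $Z_j(S_r)$ is therefore within $\lambda$ of $\beta_j/\sqrt{H_{jj}(S_r)}$. For a suitable $C_2$, the latter exceeds $2\lambda$ in absolute value for $j\in T$. Along the entire protected path, the null variables have $|Z|\le\lambda$, and the true variables have $|Z|>\lambda$ with the correct sign. So, $\back_\lambda$ follows this path and stops at $T$.
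\end{proof}

\textbf{The proof for Theorem 4} needs the largest size of the null coefficients along the path, with the exact constant. Let $\Sigma=I$, $q=p-k$, $\nu=n-k$, and $L=\sqrt{\log p}$. For fixed $S\supset T$, the OLS error has the classical multivariate $t$ law,
\begin{equation}\label{tlaw}
(\hb(S)-\beta)_S\ \stackrel{d}{=}\ N(0,I_{|S|})\big/\sqrt{\chi^2_{n-|S|+1}},
\end{equation}
where the numerator and the denominator are independent. Let $\theta_r=\hb_{T^c}(S_r)$ and $V_r=1+\|\theta_r\|^2$.

\begin{lemma}\label{moment}
For every $r$ and every positive integer $t$, $EV_r^t\le EV_0^t$. Consequently, with high probability, $\max_rV_r\le(1+o(1))\,\nu/(n-p)$.
\end{lemma}

Lemma \ref{moment} is proved last. In the next proof, bounds on random quantities hold with high probability, uniformly over $j$ and $r$.

\begin{proof}
For each $j$, let $K=T\cup\{j\}$ and $\omega_j=H_{jj}(K)$. Since $1/\omega_j\sim\chi^2_{n-|K|+1}$, we have $\nu\omega_j=1+o(1)$. Let $\F_j$ be generated by $\X_K$ and $(I-P_K)[\epsilon,\X_{K^c}]$. Write row $j$ of $H(K)\X_K'[\epsilon,\X_{K^c}]$ as $\sqrt{\omega_j}\,(g_j,w_j')$. Given $\F_j$, the vector $(g_j,w_j)$ is standard normal. The vector $w_j$ remains standard normal if $\epsilon$ is also given.

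Let $\theta^j_r=\hb_{K^c}(S_r^K)$, and let $Q_r^j$ be the part of $H(S^K_r)$ outside $K$, padded with zeros. Both are $\F_j$-measurable, and $\theta_r^j=\theta_r$ for $j\in T$. Block inversion gives
\begin{equation}\label{cavity}
\hb_j(S_r^K)=\beta_j+\sqrt{\omega_j}\,(g_j-w_j'\theta_r^j),\qquad H_{jj}(S^K_r)=\omega_j\,(1+w_j'Q^j_rw_j).
\end{equation}
By Equation \eqref{agree}, these formulas describe $S_r$ whenever $j\in S_r$. Let $\Omega_j\in\F_j$ be the event that $\X_{K^c}'(I-P_K)\X_{K^c}\succeq cnI$ and $\|(I-P_K)\epsilon\|^2\le2n$. It contains $\Omega$.

\textit{Standard errors.} On $\Omega_j$, $\|Q_r^j\|\le C/n$ and $\|Q_r^j\|_F^2\le C/n$. Hanson--Wright with $t=n^{-1/4}$ and a union bound give
\begin{equation}\label{se}
\nu H_{jj}(S_r)=(1+o(1))(1+\tau_r)\quad\mbox{for all }j\in S_r,
\end{equation}
where $\tau_r=\sum_{i\in S_r\setminus T}H_{ii}(S_r)\le C(q-r)/n$. This uses $\mathrm{tr}\,Q_r^j=\tau_r+O(1/n)$ for $j\in S_r$.

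\textit{Fluctuations.} Let $t_r$ be the residual sum of squares of $S_r^K$, divided by $cn$. The models are nested. So, on $\Omega_j$, Pythagoras gives $\|\theta^j_r-\theta^j_s\|^2\le|t_r-t_s|$, and $0\le t_r\le2/c$. The last $\theta^j_r$ is zero. Comparing $w_j'\theta_r^j$ with a Brownian motion at the times $t_r$, Sudakov--Fernique gives
\begin{equation}\label{fluct}
E(\Phi_j\mid\F_j,\epsilon)\le C\ \mbox{ on }\Omega_j,\quad\mbox{where }\Phi_j=\max_r|w_j'\theta_r^j|.
\end{equation}

\textit{Part (1).} For $j\in T$, condition on $\F_j$. The quantity $\max_r|g_j-w_j'\theta_r|$ is Lipschitz in $(g_j,w_j)$ with constant $\max_r\sqrt{V_r}$. Its mean is bounded on $\Omega_j$, by \eqref{fluct}. Concentration, Lemma \ref{moment}, and a union bound over $T$ give
\[\max_{j\in T}\max_r|\hb_j(S_r)-\beta_j|\le b_{start}+o(L/\sqrt n).\]
Also, $b_*\ge L/\sqrt n$ and $H_{jj}(S_r)\le C/n$. So, the true variables have the correct sign and $|Z_j(S_r)|\ge c\alpha L$ throughout.

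Adding a fixed set of $m$ null variables to $T$ lowers the residual sum of squares by a $\chi^2_m$ variable. There are at most $(eq/m)^m$ such sets. By a union bound, the reduction is at most $Cm\log(eq/m)$ for all $m\ge1$ and all such sets. With $m=q-r\ge1$, this gives
\[\|\theta_r\|^2\le Cm\log(eq/m)/n.\]
If $m\ge q/L$, then some null variable in $S_r$ has $Z_i^2\le C\log(eL)=o(L^2)$. The procedure does not stop, and it deletes a null variable.

If $m<q/L$, then $\|\theta_r\|=o(1)$ and $\tau_r=o(1)$. A union bound gives $|w_j'\theta_r^j|\le3L\|\theta^j_r\|$ for all $j$ and $r$, and $\|\theta_r^j\|\le\|\theta_r\|$ for $j\in S_r$. Further, $\max_j|g_j|\le\sqrt{2\log p}$ and $\max_{j\in T}|g_j|\le\sqrt{2\log k}+o(L)$. By \eqref{cavity} and \eqref{se},
\[Z_j(S_r)=(1+o(1))\sqrt\nu\beta_j+g_j+o(L).\]
So, null variables have $|Z|\le\sqrt{2\log p}+o(L)<\lambda$, and true variables have $|Z|\ge(1+\alpha)\sqrt{2\log p}-o(L)>\lambda$. The procedure deletes the remaining null variables and stops at $T$.

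\textit{Part (2).} By passing to subsequences, it suffices to treat two cases.

Suppose first that $b>(1-\alpha/2)b_{end}$. Then $b_{start}>b_{end}$, which forces $k\to\infty$, and $b\le(1-\alpha)b_{start}$. By Equation \eqref{tlaw}, some true coefficient has the wrong sign in the full model. On the other hand, $\sqrt\nu\,b\ge(2-\alpha)\sqrt{2\log k}$, so all signs in $\hb(T)$ are correct. By Lemma \ref{leamer}, the backward path misses $T$.

Suppose next that $b\le(1-\alpha/2)b_{end}$. Let $j\in T$ minimize $|\hb_j(T)|$. With high probability, $k$ independent standard normals come within $o(L)$ of any prescribed point of $[-\sqrt{2\log k},0]$. So, Equation \eqref{tlaw} gives $\sqrt\nu\,|\hb_j(T)|\le(\sqrt\nu\,b-\sqrt{2\log k})^++o(L)$. The index $j$ is a function of $(\X_T,\epsilon)$, so $\Phi_j=O_P(1)$ by \eqref{fluct}. Hence
\begin{equation}\label{weak}
\sqrt\nu\,|\hb_j(S_r)|\le(1-\alpha/2)\sqrt{2\log p}+o(L)\quad\mbox{for all }r.
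\end{equation}
Let $\tilde\epsilon=(I-P_T)\epsilon$. For null $i$, the variables $y_i=x_i'\tilde\epsilon/\|\tilde\epsilon\|$ are independent standard normals, and $g_i=\sqrt{\omega_i}\,\|\tilde\epsilon\|\,y_i=(1+o(1))y_i$. Let $E_i$ be the event $|y_i|\ge(1-\alpha/4)\sqrt{2\log p}$, and let $\pi_0$ be its probability. Because $q\pi_0\to\infty$, the number of these events that occur is $(1+o_P(1))q\pi_0$. The event $E_i$ is determined by $\F_i$ and $\epsilon$, so \eqref{fluct} gives
\[P(E_i\cap\Omega_i\cap\{\Phi_i>\sqrt L\})\le C\pi_0/\sqrt L.\]
By Markov's inequality, some null $i$ satisfies both $E_i$ and $\Phi_i\le\sqrt L$. At the step where the protected path deletes $i$,
\[\sqrt\nu\,|\hb_i(S_r)|\ge(1-\alpha/4)\sqrt{2\log p}-o(L).\]
By \eqref{se} and \eqref{weak}, $|Z_j(S_r)|<|Z_i(S_r)|$. So, the backward path misses $T$.

\textit{Part (3).} Let $k_1=\lceil k/L\rceil$. Give the first $k-k_1$ coefficients independent $N(0,s^2)$ priors. Among the other positions, set a uniformly chosen set of $k_1$ coefficients equal to $b$. For fixed $n$, let $s\to\infty$. The prior concentrates on the parameter set. In total variation, the projection of $Y$ onto the first $k-k_1$ columns becomes independent of the random set and the rest of $Y$, given $\X$. So, it suffices to bound the Bayes probability of success after projecting those columns out. This leaves a standard Gaussian design with $\nu+k_1=(1+o(1))\nu$ rows.

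In the projected problem, the Bayes rule minimizes $\|Y-b\sum_{i\in U}x_i\|^2$ over sets $U$ of size $k_1$. Let $j$ be the true variable that minimizes $x_j'\epsilon$, and let $i$ be the null variable that maximizes $x_i'\epsilon$. Note that $\sqrt{\log k_1}=\sqrt{\log k}+o(L)$. Replacing $j$ by $i$ in the true set changes the objective by
\[2b\,\epsilon'(x_j-x_i)+b^2\|x_j-x_i\|^2=2b\sqrt\nu\,\Big(b\sqrt\nu-\sqrt{2\log k}-\sqrt{2\log p}+o(L)\Big)<0.\]
So, the Bayes rule fails with high probability.
\end{proof}

\textbf{Proof for Lemma \ref{moment}}
\begin{proof}
For $S\supset T$ and null $i$, define $W_i(S)=\hb_i(S)^2/(1+\|\hb_{T^c}(S)\|^2)$. Then
\[V_r^t=\Big(1-\sum_iW_i(S_r)\Big)^{-t}\]
is a power series in the $W_i(S_r)$ with nonnegative coefficients. So, it suffices to prove $E\,\Pi(S_r)\le E\,\Pi(S_0)$ for every monomial $\Pi$ in the $W_i$.

Let $J$ be the set of variables that appear in $\Pi$, and let $K=T\cup J$. If $J\not\subset S_r$, then $\Pi(S_r)=0$. This settles the case $r>q-|J|$. For the other $r$, Equation \eqref{agree} gives $\Pi(S_r)\le\Pi(S^K_r)$.

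Condition on $\X_K$ and $(I-P_K)[\epsilon,\X_{K^c}]$. This fixes $\theta=\hb_{K^c}(S_r^K)$, and
\[\hb_K(S_r^K)-\beta_K=H(K)\X_K'(\epsilon-\X_{K^c}\theta)\sim N\big(0,(1+\|\theta\|^2)H(K)\big).\]
So, the law of $y=\hb_J(S_r^K)/\sqrt{1+\|\theta\|^2}$ does not depend on $r$. For $i\in J$, $W_i(S^K_r)=y_i^2/(1+\|y\|^2)$. Hence $E\,\Pi(S_r^K)=E\,\Pi(S_0)$, which proves the first claim.

By Equation \eqref{tlaw}, $1/V_0$ has the $\mathrm{Beta}((n-p+1)/2,\,q/2)$ law. With $t=\lfloor\sqrt n\rfloor$,
\[EV_0^t=\prod_{l=1}^t\frac{\nu+1-2l}{n-p+1-2l}=\Big((1+o(1))\frac{\nu}{n-p}\Big)^t.\]
Markov's inequality gives $P\big(V_r>n^{2/t}(EV_0^t)^{1/t}\big)\le n^{-2}$. Because $n^{2/t}\to1$, a union bound over $r$ proves the second claim.
\end{proof}

\end{document}
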